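# The Existence of Linear Transformations for Exact Matrix Completion Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many completion methods minimize a sum of nuclear norms of linearly transformed copies of the unknown matrix. Their guarantees assume that suitable transformations are at hand. We prove that no algorithm can tell from the data whether any exist. The input is a finite list of integer matrices. One family of transformations, of any number and size, must serve the whole list and may not depend on the missing pattern. For every fixed $\varepsilon\in(0,1/2]$, it is undecidable which of two extreme cases holds. In the first, some family recovers all listed matrices exactly, with high probability, from a random $\varepsilon$ fraction of their entries or rows. In the second, every family fails to recover some listed matrix exactly even when only one entry is missing. Furthermore, no computable function of the matrix size bounds the size of the transformations needed in the first case. The proof combines the theorem MIP\* = RE with a construction that turns an inequality between nuclear norms into a completion problem.

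## 1. Introduction

Nuclear norm minimization (NNM) provably fills in a low-rank matrix from a small random sample of its entries [2, 3]. An attractive feature of the theory is that the guarantee can be read off the data: the rank and the incoherence tell us how many entries suffice.

In computer vision, low rank often appears only after patches are grouped, a filter is applied or a tensor is unfolded. Li et al. [10] placed these methods in one model, Matrix Completion under Multiple linear Transformations (MCMT), which minimizes $\sum_i\|\mathcal Q_i(X)\|_*$ subject to the observations. They bounded its error assuming a dual certificate and further conditions, and pointed out that additional transformations may make exact recovery easier.

That guarantee starts from given transformations, whereas a user starts from data. This raises the basic question behind the model: *for which collections of matrices do transformations with a recovery guarantee exist, and how can they be found?* One might hope for a criterion that plays the role of incoherence, or at least for a size bound that makes an exhaustive search conclusive.

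We show that neither exists. Our results concern finite lists of matrices, with transformations that are fixed for the whole list before the missing pattern is drawn. The contributions are as follows.

- We prove that no algorithm separates lists that some family completes exactly and stably from an $\varepsilon$ fraction of the entries from lists on which every family fails, for some member, with one missing entry (Theorem 1).
- We prove that the one-missing-entry problem is decidable for any given bound on the size of the transformed matrices (Proposition 1), but that no computable bound is sufficient (Theorem 2).
- As a contrast, we construct transformations that recover every entry outside a prescribed set, whenever the nonzero observations in that set single out the matrix among the multiples of list members (Proposition 2).

### 1.1. Related works

We first review recovery theory. Sufficient conditions are known for NNM [2, 3], for structured liftings such as Hankel matrices [4], and for MCMT [10]. Lower bounds are known for combinations of prescribed norms [13, 15]. Our question instead quantifies over all linear transformations.

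Next, we review the choice of the regularizer. Qiu and Sapiro [16] learn transformations that make data low-rank. Soh and Chandrasekaran [18] learn semidefinite regularizers with a local convergence guarantee, and Traonmilin et al. [21] study optimal convex regularizers for given models. Known hardness results include those for dictionary learning [20], low-rank completion [7] and affine rank minimization [11]. These are results about the complexity of decidable problems. To our knowledge, undecidability has not been shown for choosing a completion model.

Finally, our source of undecidability is MIP\* = RE [8]. Its connection with the nuclear norm has precedents. Kirchberg [9] related Connes' embedding problem to finite representability in the trace class. Regev and Vidick [17] showed that nuclear norm distances can certify projective measurements, and suggested using further nonlocal games in this way. Lemma 1 follows their method, and Lemma 2 amplifies it by the standard tensor power trick. We regard both lemmas as preparation. The new step is the passage to completion in Sections 3.2 and 3.3, whose recovery half uses a coherence argument of the kind introduced in [5].

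## 2. Preliminaries

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$ for the nuclear, Frobenius and Schatten-4 norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. For a matrix $B$, let $|B|=(B^\top B)^{1/2}$. The $i$-th row of $Z$ is $Z_i$, and $[z]_i$ is the matrix with $i$-th row $z$ and all other rows zero. Standard basis vectors are denoted by $e_b$.

### 2.2. Completion under multiple linear transformations

A *family* consists of finitely many linear maps $\mathcal Q_i$ into real $n_1^{(i)}\times n_2^{(i)}$ matrices. Its *width* is $\max_i\min\{n_1^{(i)},n_2^{(i)}\}$. Given an observed set $\Omega$ and data $Y$, MCMT solves

$$\min_X\; R(X)=\sum_{i\in[K]}\|\mathcal Q_i(X)\|_*\quad\text{s.t.}\quad\|\mathcal P_\Omega(X-Y)\|_F\le\delta, \tag{1}$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero. Weights are absorbed into the $\mathcal Q_i$. The problem is *noiseless* if $\delta=0$ and $Y$ is the true matrix. Width one gives the $\ell_1$ norms of linear transforms.

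We call a function $R$ of this form, on any finite-dimensional real space, a *nuclear seminorm*. The class is closed under sums, nonnegative multiples and composition with linear maps. Block-diagonal stacking writes each such $R$ with a single $\mathcal Q$. Complex matrices may also be used, since $B+\mathrm iB'$ has the same nuclear norm as $\frac12\begin{pmatrix}B&-B'\\B'&B\end{pmatrix}$.

### 2.3. Easy and hard lists

A *list* $\mathbb D$ is a finite set of integer matrices of the same shape, each with $N$ entries. A random pattern $\Omega$ has *rate* $p$ if its rows are independent and each entry is observed with probability $p$. This includes uniformly missing entries and randomly missing rows. Missing columns are handled by transposition.

**Definition 1 (Easy list).** The list $\mathbb D$ is *$\varepsilon$-easy* if there is a family with the following property. For every random pattern of rate $p\ge\varepsilon$, with probability at least $1-1/N$, for all $M\in\mathbb D$, $\delta\ge0$ and $Y$ with $\|\mathcal P_\Omega(Y-M)\|_F\le\delta$, every solution $\hat M$ of (1) obeys

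$$\|\hat M-M\|_F\le N\delta .$$

In particular, noiseless recovery is exact.

**Definition 2 (Hard list).** A family *repairs* $\mathbb D$ if, for every $M\in\mathbb D$ and every position $a$, the matrix $M$ is the unique noiseless solution when $a$ is the only missing entry. The list is *hard* if no family repairs it.

If $M$ is not the unique solution when only $a$ is missing, then it is not the unique solution for any pattern that omits $a$. On a hard list, therefore, every family recovers some member with probability at most $p$ at rate $p$.

### 2.4. Two known results

**Fact 1 (MIP\* = RE [8]; see also [14] and [12, Theorem 3.2]).** *An algorithm maps each Turing machine $\mathsf{TM}$ to integers $L\ge1$, $A\ge2$ and a set $F$ of pairs $(g,g')$ of elements of $[L]\times[A]$. The set $F$ contains every pair $((q,a),(q,a'))$ with $a\ne a'$, and the following hold.*

*(i) If $\mathsf{TM}$ halts, there are orthogonal projections $P_g\in\mathbb C^{D\times D}$, for some $D\geq1$, with $\sum_aP_{q,a}=I$ for all $q$ and $P_gP_{g'}=0$ for all $(g,g')\in F$.*

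*(ii) If $\mathsf{TM}$ does not halt, then for all positive semidefinite matrices $E_g,\xi$ of any common size with $\sum_aE_{q,a}=I$ and $\|\xi\|_F=1$,*

$$\sum_{(g,g')\in F}\operatorname{tr}(E_g\xi E_{g'}\xi)\ge\tfrac12 .$$

In the language of [8], $q$ is a question, $a$ is an answer, and $F$ is the set of losing pairs of a synchronous game. Part (i) is the perfect synchronous strategy. The traces in (ii) are the outcome probabilities for the state $\operatorname{vec}(\xi)$ and the measurements $E$ and $E^\top$. Thus (ii) follows from the entangled value being at most $1/2$.

**Fact 2 ([1, Theorem X.1.3], applied to $t^{1/4}$).** *For positive semidefinite $B,B'$,*

$$\|B^{1/4}-B'^{1/4}\|_{S_4}^4\le\|B-B'\|_* . \tag{2}$$

## 3. Identifiability

In this section we show that the existence of a family giving exact recovery encodes the halting problem. We first express halting as the violation of an inequality for a single transformation. We then build a list that is hard when the inequality always holds, and easy when it is violated by a large factor.

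### 3.1. Inequalities for a single transformation

Take $L,A,F$ from Fact 1 and put $f=|F|$. Let $V$ be the real space generated by $u$ and the vectors $x_g$, $g\in[L]\times[A]$, subject to $\sum_ax_{q,a}=u$ for each $q$. We use the basis formed by $u$ and the $x_{q,a}$ with $a\ge2$, so that $\|x_g\|_1\le A$. Let $\mathbb Y$ be the collection consisting of $u$ and one vector $x_g-x_{g'}$ for each $(g,g')\in F$. Put

$$\kappa=\frac1{32A^8(32f)^{16}} .$$

**Lemma 1.** *Suppose that $\mathsf{TM}$ does not halt. Let $\mu_g>0$ satisfy $\sum_a\mu_{q,a}=1$ for each $q$. Every nuclear seminorm $R$ on $V$ with $R(x_g)\le\mu_g$ for all $g$ obeys*

$$\sum_{y\in\mathbb Y}R(y)\le1+\sum_{F}(\mu_g+\mu_{g'})-\kappa . \tag{3}$$

*Proof.* Define

$$\Delta=\big(1-R(u)\big)+\sum_F\big(\mu_g+\mu_{g'}-R(x_g-x_{g'})\big).$$

Each bracket is nonnegative, and hence at most $\Delta$. Suppose that $\Delta<\kappa$. Put $\eta=\sqrt{2\Delta}$ and $t=(2A^2\eta^{1/2})^{1/4}$. Then $\Delta\le\eta\le\eta^{1/2}\le t<1/(32f)$.

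Write $R=\|\mathcal Q(\cdot)\|_*$ with square matrices. After multiplication by an orthogonal matrix, we may assume $\rho=\mathcal Q(u)\succeq0$. Let $\sigma_g=\mathcal Q(x_g)$, $\beta_g=|\sigma_g|$ and $\xi_g=\beta_g^{1/2}$. Note that $\|\xi_g\|_F\le1$.

For each $q$, the nonnegative numbers $\operatorname{tr}\beta_{q,a}-\operatorname{tr}\sigma_{q,a}$ sum to at most $1-\operatorname{tr}\rho\le\Delta$. Write $\sigma_g=U\beta_g$ with $U$ orthogonal. Then

$$\|(U-I)\xi_g\|_F^2=2(\operatorname{tr}\beta_g-\operatorname{tr}\sigma_g)\le\eta^2,$$

and Cauchy–Schwarz gives $\|\sigma_g-\beta_g\|_*\le\eta$.

For $(g,g')\in F$, it follows that $\|\beta_g-\beta_{g'}\|_*\ge\operatorname{tr}\beta_g+\operatorname{tr}\beta_{g'}-3\eta$. If $\Pi$ projects onto the positive eigenspace of $\beta_g-\beta_{g'}$, this says

$$\operatorname{tr}((I-\Pi)\beta_g)+\operatorname{tr}(\Pi\beta_{g'})\le3\eta/2 .$$

Consequently,

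$$\|\xi_g\xi_{g'}\|_*\le\|\xi_g(I-\Pi)\|_F+\|\Pi\xi_{g'}\|_F\le2\eta^{1/2}. \tag{4}$$

Put $r=\rho^{1/4}$ and $r_q=(\sum_a\xi_{q,a})^{1/2}$. Expanding the square and using (4) gives

$$\|r_q^4-\rho\|_*\le A\eta+2A(A-1)\eta^{1/2}\le t^4 .$$

By (2), $\|r_q-r\|_{S_4}\le t$. Also $\|r\|_{S_4}\le1$ and $\|r_q\|_{S_4}\le2$.

Define $E_{q,a}=r_q^+\xi_{q,a}r_q^+$ using the pseudoinverse, and add the projection onto $\ker r_q$ to $E_{q,1}$. These matrices are positive semidefinite, $\sum_aE_{q,a}=I$, and $r_qE_{q,a}r_q=\xi_{q,a}$. Hölder's inequality gives $\|rE_gr\|_F\le1$ and $\|rE_gr-\xi_g\|_F\le3t$. Hence, for $(g,g')\in F$,

$$\operatorname{tr}(E_g\rho^{1/2}E_{g'}\rho^{1/2})=\langle rE_gr,rE_{g'}r\rangle\le\operatorname{tr}(\xi_g\xi_{g'})+6t\le8t .$$

Take $\xi=(\rho/\operatorname{tr}\rho)^{1/2}$. Since $\operatorname{tr}\rho\ge1/2$, the sum in Fact 1(ii) is at most $16ft<1/2$, a contradiction. □

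The completion problem must be written down without knowing the projections in Fact 1(i). For this purpose, we record explicit functionals that could witness a violation.

**Definition 3 (Test).** A *test* consists of a finite spanning set $\mathbb X\subset\mathbb Q^k$ and finitely many pairs $(y_\ell,s_\ell)$ of vectors in $\mathbb Q^k$.

- It is *bounded* if $\sum_\ell R(y_\ell)\le\max_{x\in\mathbb X}R(x)$ for every nuclear seminorm $R$.
- It has *gain* $\alpha$ if there are a nuclear seminorm $R$ with $R\le1$ on $\mathbb X$ and an index set $G$ such that $|\langle s_\ell,\cdot\rangle|\le R$ for $\ell\in G$ and $\sum_{\ell\in G}\langle s_\ell,y_\ell\rangle\ge\alpha$.

**Lemma 2.** *From $\mathsf{TM}$ and a rational $\alpha>0$, one can compute a test in some $\mathbb Q^k$ with pairs $(y_\ell,e_\ell)$, $\ell\in[k]$. It has gain $\alpha$ if $\mathsf{TM}$ halts, and is bounded otherwise.*

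*Proof. Step 1: finitely many candidates.* Choose $\eta>0$ with $1/\eta$ an integer and $\eta\le\kappa/(20A^2f)$. Put $\lambda=1+2\eta A^2$. A candidate consists of:

- positive multiples $\nu_g$ of $\eta$ with $\sum_a\nu_{q,a}=\lambda$ for each $q$;
- vectors $s_y$, $y\in\mathbb Y$, whose entries are multiples of $\eta$ in $[-1,1]$.

Put $c=\lambda+\sum_F(\nu_g+\nu_{g'})-\kappa$, so that $0<c\le6f$. The candidate defines the test with $\mathbb X=\{x_g/\nu_g\}$ and pairs $(y/c,s_y)$.

Suppose that $\mathsf{TM}$ does not halt. If $R\le1$ on $\mathbb X$, Lemma 1 applied to $R/\lambda$ gives $\sum_yR(y)\le c$. By homogeneity, every candidate is bounded.

Suppose that $\mathsf{TM}$ halts. Let $R_0$ be the nuclear norm of the linear map $x_g\mapsto P_g/D$, and put $\mu_g=\operatorname{tr}P_g/D$. Then $R_0(u)=1$, and $R_0(x_g-x_{g'})=\mu_g+\mu_{g'}$ on $F$. Set $R=R_0+\eta\|\cdot\|_1$.

For each $q$, the numbers $\eta\lceil\mu_{q,a}/\eta\rceil+\eta A$ sum to at most $\lambda$. Increasing one of them gives admissible $\nu_g$ with $R(x_g)\le\nu_g\le\mu_g+2\eta A^2$.

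A subgradient of $R_0$ at $y$ has entries in $[-1,1]$, because $R_0\le1$ on the basis. Round it toward zero to obtain an admissible $s_y$. Then $|\langle s_y,\cdot\rangle|\le R$ and $\langle s_y,y\rangle\ge R_0(y)-2\eta A$. Therefore

$$\sum_y\langle s_y,y\rangle\ge c+\kappa-2\eta A^2(1+2f)-2\eta A(1+f)\ge c+\kappa/2 .$$

This candidate has gain $1+\kappa/(12f)$.

*Step 2: amplification.* The product of two tests has the points $x\otimes x'$ and the pairs $(y_\ell\otimes y'_{\ell'},s_\ell\otimes s'_{\ell'})$. Products of bounded tests are bounded, since

$$\sum_{\ell,\ell'}R(y_\ell\otimes y'_{\ell'})\le\max_x\sum_{\ell'}R(x\otimes y'_{\ell'})\le\max_{x,x'}R(x\otimes x').$$

The first inequality uses the nuclear seminorm $v\mapsto\sum_{\ell'}R(v\otimes y'_{\ell'})$.

Gains multiply. Indeed, if $|\langle s_\ell,v\rangle|\le\|\mathcal Q(v)\|_*$ for all $v$, then Hahn–Banach gives $\langle s_\ell,v\rangle=\langle S_\ell,\mathcal Q(v)\rangle$ with $S_\ell$ of spectral norm at most one. The nuclear and spectral norms are both multiplicative under Kronecker products, so $\mathcal Q\otimes\mathcal Q'$ realizes the product of the gains.

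Let $J$ be the number of candidates, and choose $j$ with $(1+\kappa/(12f))^j\ge J\alpha$. Place the $j$-th powers of all candidates in a direct sum, and divide every $y_\ell$ by $J$. The resulting test is bounded if all candidates are. If $\mathsf{TM}$ halts, it has gain $\alpha$, using the seminorm of the successful summand.

*Step 3: coordinates.* Suppose that this test has $k_1$ pairs in $\mathbb Q^{k_2}$. Put $k=k_1+k_2$ and $\iota(v)=((\langle s_\ell,v\rangle)_\ell,v)$. Replace $\mathbb X$ by $\iota(\mathbb X)\cup\{e_1,\dots,e_{k_1}\}$, replace the pairs by $(\iota(y_\ell),e_\ell)$, and set $y_\ell=0$ for $\ell>k_1$. Boundedness is preserved by restricting a seminorm to the range of $\iota$. Gain is preserved by the seminorm

$$R'(w,v)=R(v)+\sum_\ell|w(\ell)-\langle s_\ell,v\rangle| . \qquad\square$$

### 3.2. From inequalities to completion

Fix a test of the form in Lemma 2, and read the index $\ell$ modulo $k$. Each matrix in our list will have one active row, which leaves a weak trace in all rows. Reducing the active row lowers the objective, but the trace must then be explained by multiples of the $y_\ell$. The test decides which of these effects is larger.

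**Rows.** Choose an integer $C\ge1$ that bounds every $\|x\|_1$, $x\in\mathbb X$, and every $\|y_\ell\|_1$. Choose it also so that each $e_b$ is a combination of elements of $\mathbb X$ whose coefficients have $\ell_1$ norm at most $C$. Put

$$d=k+|\mathbb X|,\qquad\omega=\frac1{k^2C},\qquad\zeta=\frac1{30(d+1)} .$$

A row is a vector $z=(v,w)\in\mathbb R^k\times\mathbb R^{\mathbb X}=\mathbb R^d$. Define the functionals

$$\varphi_0(z)=\sum_{x\in\mathbb X}w(x),\qquad\varphi_b(z)=\omega z(b)\quad(b\in[d]).$$

For each $x\in\mathbb X$, walk from $(0,e_x)$ to $(x/2,e_x)$ in $kC^2$ rounds. In each round, add $x(b)/(2kC^2)$ to coordinate $b$, for $b=1,\dots,k$ in turn. Let $\mathbb W$ be the set of all points visited. Each has the form

$$(\lambda x+r,\,e_x),\qquad0\le\lambda\le\tfrac12,\quad\|r\|_\infty\le\frac1{2kC}. \tag{5}$$

**Matrices.** The matrices have $n=km$ rows, indexed by $i=(j,t)\in\mathbb Z_k\times[m]$, and $N=nd$ entries. Put $\theta=1/(20m)$. We choose $m$ and sign vectors $h_{i,b}\in\{\pm1\}^m$, $0\le b\le d$, such that

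$$|\langle h_{i,b},h_{i',b'}\rangle|\le\frac{\zeta m}{kC}\quad\text{whenever }(i,b)\ne(i',b'), \tag{6}$$

$$\theta C\le\zeta,\qquad\sqrt n\ge\frac{18(d+1)}\omega,\qquad2n^2(d+1)^2e^{-800\zeta^2m/(kC^2)}\le\frac1N . \tag{7}$$

All sufficiently large $m$ satisfy (7). For large $m$, random signs satisfy (6) with positive probability, by Hoeffding's inequality and a union bound. A search therefore finds a valid choice.

Define a linear map $\mathcal T$ on $n\times d$ matrices by

$$(\mathcal TZ)_{(j,t)}=\theta\sum_{i'=(j',t')}\ \sum_{b=0}^dh_{i',b}(t)\,\varphi_b(Z_{i'})\,(y_{j+j'},0). \tag{8}$$

We use the norm $\|Z\|_\varphi=\sum_i\sum_{b=0}^d|\varphi_b(Z_i)|$. Since $\varphi_0(y_\ell,0)=0$,

$$\|\mathcal TZ\|_\varphi\le n\theta\omega C\|Z\|_\varphi=\frac1{20k}\|Z\|_\varphi . \tag{9}$$

In particular, $\mathcal I+\mathcal T$ is invertible. The list is

$$\mathbb D=\{(\mathcal I+\mathcal T)[z]_i:\ z\in\mathbb W,\ i\in\mathbb Z_k\times[m]\}. \tag{10}$$

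Its entries are rational. Clearing denominators affects neither Definition 1 nor Definition 2, so we work with (10) as written.

**Lemma 3.** *If the test is bounded, then $\mathbb D$ is hard.*

*Proof.* Suppose that $R$ repairs $\mathbb D$. Define

$$\tilde R(Z)=R((\mathcal I+\mathcal T)Z),\qquad R_i(z)=\tilde R([z]_i),\qquad B=\sum_i\max_{x\in\mathbb X}R_i(x,0).$$

Boundedness, applied to each seminorm $R_i(\cdot,0)$, gives $\sum_i\sum_\ell R_i(y_\ell,0)\le B$. For $i'=(j',t')$, put

$$\Gamma_{i'}=\theta\sum_{i=(j,t)}R_i(y_{j+j'},0).$$

Then $\Gamma_{i'}\le\theta B$. As $i'$ varies, $j+j'$ takes each value $m$ times, so $\sum_{i'}\Gamma_{i'}\le\theta mB=B/20$. By (8) and the triangle inequality,

$$\tilde R(\mathcal TZ)\le\sum_{i'}\Gamma_{i'}\sum_{b=0}^d|\varphi_b(Z_{i'})| .$$

Let $E$ be supported in row $i$, and put $E'=(\mathcal I+\mathcal T)^{-1}\mathcal TE$. Then $E'=\mathcal TE-\mathcal TE'$, and (9) gives $\|E'\|_\varphi\le\|E\|_\varphi/k$. Hence

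$$R(\mathcal TE)=\tilde R(E')\le c_i\|E\|_\varphi,\qquad c_i=\Gamma_i+\frac{\theta B}k,\qquad\sum_ic_i\le\frac B{10}. \tag{11}$$

Now let $z\in\mathbb W$, and let $z'$ differ from $z$ in one coordinate. Put $M=(\mathcal I+\mathcal T)[z]_i$ and $E=[z'-z]_i$. The matrix

$$M+E=(\mathcal I+\mathcal T)[z']_i-\mathcal TE$$

differs from $M$ in one entry. Since $R$ repairs $\mathbb D$, we have $R(M)\le R(M+E)$. Together with (11), this yields

$$R_i(z)\le R_i(z')+c_i\|[z'-z]_i\|_\varphi . \tag{12}$$

Taking $z=(0,e_x)$ and $z'=0$ gives $R_i(0,e_x)\le(1+\omega)c_i\le2c_i$. The walk from $(x/2,e_x)$ back to $(0,e_x)$ has total $\varphi$-length $\omega\|x\|_1/2\le1/2$. Summing (12) along it gives $R_i(x/2,e_x)\le\frac52c_i$. Therefore

$$R_i(x,0)\le2R_i(x/2,e_x)+2R_i(0,e_x)\le9c_i .$$

Taking the maximum over $x$ and summing over $i$ gives $B\le\frac9{10}B$. Thus $B=0$, and every $c_i$ is zero. Each $R_i$ then vanishes on all $(x,0)$ and $(0,e_x)$, which span $\mathbb R^d$. So $R=0$, which contradicts the uniqueness required in Definition 2. □

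### 3.3. Recovery under multiple transformations

**Lemma 4.** *If the test has gain $80/\varepsilon$, then $\mathbb D$ is $\varepsilon$-easy.*

*Proof. Step 1: the transformations.* Let $R_0=\|\mathcal Q_0(\cdot)\|_*$ and $G$ realize the gain. Put

$$\mathcal Q(v)=\frac12\begin{pmatrix}0&\mathcal Q_0(v)\\\mathcal Q_0(v)^\top&0\end{pmatrix}.$$

This matrix is symmetric and traceless, it has nuclear norm $R_0(v)$, and $|\mathcal Q(v)|$ is block diagonal. For $x\in\mathbb X$, define

$$B_x=\frac12|\mathcal Q(x)|+\frac1{2kC}\sum_{b\in[k]}|\mathcal Q(e_b)|+a_xI .$$

We choose $a_x\ge0$ so that $\operatorname{tr}B_x=1$. This is possible because $R_0(x)\le1$ and $R_0(e_b)\le C$. Let

$$\mathcal Q'(v,w)=\mathcal Q(v)+\sum_xw(x)B_x,\qquad\rho(z)=\|\mathcal Q'(z)\|_*+\frac\omega d\|z\|_1 .$$

The objective is

$$R(X)=\sum_i\rho\big(((\mathcal I+\mathcal T)^{-1}X)_i\big).$$

It is a sum of $n$ nuclear norms, of which $n-1$ vanish at each listed matrix.

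We have $\operatorname{tr}\mathcal Q'(z)=\varphi_0(z)$. Deleting the diagonal blocks of $\mathcal Q'(z)$ does not increase its nuclear norm, so $\|\mathcal Q'(v,w)\|_*\ge R_0(v)$. Hence, for all $z$,

$$|z(\ell)|\le\rho(z)\quad(\ell\in G),\qquad\sum_{b=0}^d|\varphi_b(z)|\le d\,\rho(z). \tag{13}$$

By (5), $\mathcal Q'(z)\succeq0$ for $z\in\mathbb W$, so its nuclear norm equals its trace. For such $z$ and any $z'$, it follows that

$$\rho(z+z')\ge\rho(z)-2\max_{0\le b\le d}|\varphi_b(z')| . \tag{14}$$

*Step 2: a good event.* For a row $i_0=(j_0,t_0)$, let

$$I(i_0)=\{i=(j,t)\ne i_0:\ j+j_0\in G\text{ and }(i,j+j_0)\in\Omega\}.$$

For $i'=(j',t')$ and $0\le b_0,b\le d$, define

$$S(i_0,b_0;i',b)=\theta\sum_{(j,t)\in I(i_0)}h_{i_0,b_0}(t)\,h_{i',b}(t)\,y_{j+j'}(j+j_0).$$

Each row contributes a term that depends on one entry of the pattern. These terms are independent, and each ranges over an interval of length at most $\theta C$. Up to an error $\theta C\le\zeta$ from omitting row $i_0$, the mean of $S$ is

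$$\theta p\,\langle h_{i_0,b_0},h_{i',b}\rangle\sum_{j:\ j+j_0\in G}y_{j+j'}(j+j_0).$$

If $(i',b)=(i_0,b_0)$, this equals $\frac p{20}\sum_{\ell\in G}y_\ell(\ell)\ge4$. Otherwise its absolute value is at most $\zeta$, by (6).

By Hoeffding's inequality, each $S$ deviates from its mean by more than $\zeta$ with probability at most $2e^{-800\zeta^2m/(kC^2)}$. There are $n^2(d+1)^2$ such sums. By (7), with probability at least $1-1/N$ they all satisfy

$$S(i_0,b_0;i_0,b_0)\ge3,\qquad|S(i_0,b_0;i',b)|\le\frac1{10(d+1)}\quad\text{if }(i',b)\ne(i_0,b_0). \tag{15}$$

*Step 3: the error bound.* Assume (15). Let $M=(\mathcal I+\mathcal T)[z]_{i_0}\in\mathbb D$, and write a solution of (1) as $\hat M=M+(\mathcal I+\mathcal T)H$. Put

$$\gamma=\max_{0\le b\le d}|\varphi_b(H_{i_0})|,\qquad r=\sum_{i\ne i_0}\rho(H_i),$$

and let $b_0$ attain the maximum. Since $M$ is feasible, $R(\hat M)\le R(M)$. Thus (14) gives $r\le2\gamma$, and (13) gives

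$$\|H\|_\varphi\le(d+1)\gamma+dr\le3(d+1)\gamma . \tag{16}$$

Feasibility also gives $\|\mathcal P_\Omega(H+\mathcal TH)\|_F\le2\delta$. Apply this at the observed positions $(i,j+j_0)$, $i\in I(i_0)$. Using (13), (8), (15) and (16) in turn, we obtain

$$\begin{aligned}
r+2\delta\sqrt n&\ge\sum_{i=(j,t)\in I(i_0)}|(\mathcal TH)_i(j+j_0)|\\
&\ge\Big|\sum_{i',b}S(i_0,b_0;i',b)\,\varphi_b(H_{i'})\Big|\\
&\ge3\gamma-\frac{\|H\|_\varphi}{10(d+1)}\ \ge\ 2.7\gamma .
\end{aligned}$$

As $r\le2\gamma$, we conclude that $\gamma\le3\delta\sqrt n$. Finally, (9), (16) and (7) give

$$\|\hat M-M\|_F\le\frac2\omega\|H\|_\varphi\le\frac{18(d+1)\sqrt n}\omega\,\delta\le N\delta . \qquad\square$$

We can now state the main result.

**Theorem 1 (Undecidability).** *Fix $\varepsilon\in(0,1/2]$. There is an algorithm that maps each Turing machine to a list of integer matrices, such that the list is $\varepsilon$-easy if the machine halts and hard otherwise. Consequently, no algorithm decides whether a list is $\varepsilon$-easy or hard, even under the promise that one of the two holds.*

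*Proof.* Apply Lemma 2 with an integer $\alpha\ge80/\varepsilon$, and form the list (10). Lemmas 3 and 4 give the two cases. They are exclusive, since on a hard list the probability of recovering all members at rate $\varepsilon$ is at most $\varepsilon<1-1/N$. □

First, we consider sampling rates. Let $p^*(\mathbb D)$ be the infimum of the uniform sampling rates at which some family recovers each member with probability at least $0.99$. The constructed lists have $N>100$. They satisfy $p^*\le\varepsilon$ in the halting case and $p^*\ge0.99$ in the other case. Thus the best rate achievable by MCMT cannot be computed even roughly.

Second, we consider recovery conditions. Every decidable condition on a list that guarantees the existence of a repairing family must reject some $\varepsilon$-easy list. Likewise, every decidable condition that holds for all $\varepsilon$-easy lists must accept some hard list. Otherwise the condition would decide the halting problem. Hence no computable analogue of incoherence characterizes the lists that MCMT can complete.

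## 4. Algorithm

In this section we examine what can still be computed. For a fixed width, the problem is decidable even though the number of transformations is unrestricted.

**Proposition 1.** *Given a list $\mathbb D$ and an integer $w$, one can decide whether some family of width at most $w$ repairs $\mathbb D$.*

*Proof.* Repair means that each of the $2N|\mathbb D|$ convex functions $t\mapsto R(M\pm te_a)$, $t\ge0$, has its unique minimum at zero. Equivalently, each has either a positive right derivative at zero, or a zero derivative and no initial interval on which it is affine.

Suppose that a family repairs $\mathbb D$. A finite sum of convex functions is affine on an interval exactly when every summand is. For each function with zero derivative, we can therefore keep one summand $\|\mathcal Q_i(\cdot)\|_*$ that is affine on no initial interval. By Carathéodory's theorem, the remaining summands can be replaced by a nonnegative combination of at most $2N|\mathbb D|$ of them without changing any of the right derivatives. The new family repairs $\mathbb D$ and has at most $4N|\mathbb D|$ members.

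After transposition, each $\mathcal Q_i(X)$ has at most $w$ rows. As $X$ varies, these rows span a space of dimension at most $wN$. We may therefore take all matrices to have size $w\times wN$ without changing their nuclear norms. The nuclear norm is semialgebraic, so the existence of such a family is a first-order statement over the reals. It is decidable by Tarski's theorem [19]. □

Running this procedure for $w=1,2,\dots$ terminates exactly when a repairing family exists. Together with Theorem 1, this shows that repairability has precisely the difficulty of the halting problem.

### 4.1. Limits of sketching

Replacing $\mathcal Q_i(X)$ by its product with a sketching matrix with $l$ columns gives a family of width at most $l$. The next theorem shows that no computable rule $l=l(N)$ can preserve recovery in general, even if the transformations are redesigned.

**Theorem 2 (No computable size bound).** *For every $\varepsilon\in(0,1/2]$ and every computable function $\psi:\mathbb N\to\mathbb N$, there is an $\varepsilon$-easy list of matrices with $N$ entries that no family of width at most $\psi(N)$ repairs.*

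*Proof.* Suppose otherwise, and consider the list given by Theorem 1. If the machine halts, the list is easy, so a family of width at most $\psi(N)$ repairs it. If the machine does not halt, no family repairs it. Proposition 1 would then decide the halting problem. □

### 4.2. Giving up a set of entries

The preceding results require every entry to be recovered. If errors are allowed on a prescribed set, an explicit construction is available.

**Proposition 2.** *Given a list $\mathbb D$ and a set $S$ of positions, one can compute a family of width one with the following property. Let $M\in\mathbb D$, let $\Omega$ be any pattern, and put $\Omega'=\{a\in\Omega\cap S:M(a)\ne0\}$. Suppose that $\Omega'$ is nonempty, and that $M$ is the only real multiple of a member of $\mathbb D$ that agrees with $M$ on $\Omega'$. Then the noiseless solution equals $M$ outside $S$.*

*Proof.* The observations $y=\mathcal P_{\Omega'}(M)$ that meet these conditions lie on finitely many lines through zero. Choose rational linear functionals $u,v$ of the entries in $S$ such that $u(y)\ne0$ and $v/u$ takes distinct values $t_j$ on distinct lines. A generic choice works. By the hypothesis, $M_j=M/u(y)$ depends only on the line $j$. Define

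$$R(X)=\Lambda'\|\mathcal P_S(X)\|_1+\sum_{a\notin S}\sum_j\max\big\{|X(a)-M_j(a)u(X)|,\ \Lambda|v(X)-t_ju(X)|\big\}.$$

This has width one, because $2\max\{|\alpha|,|\beta|\}=|\alpha+\beta|+|\alpha-\beta|$. Choose $\Lambda>0$ so that $\Lambda|t_j-t_{j'}|>\|M_j-M_{j'}\|_\infty$ for all $j\ne j'$. Then choose $\Lambda'$ larger than the $\ell_1$-Lipschitz constant of the double sum.

The choice of $\Lambda'$ forces the missing entries in $S$ to be zero, so every solution has $\mathcal P_S(X)=y$. The problem then separates over $a\notin S$. If $y$ lies on line $j$, the $j$-th term equals $|X(a)-M(a)|$, and the other terms are constant near $X(a)=M(a)$. By convexity, $M(a)$ is the unique minimizer. □

## 5. Conclusion

We studied the question that precedes any guarantee for MCMT, namely whether suitable transformations exist for the given data. For exact recovery of a finite list by one pattern-independent family, this question is undecidable. It remains so when the two alternatives are recovery from a small fraction of the entries and failure with one missing entry. The required transformations also obey no computable size bound.

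The result is a worst-case statement. The lists are artificial and very large, and in the hard case each family is shown to fail on at least one member, not on most. Whether undecidability persists when a constant fraction of the members may be lost remains open.
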